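\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{The Limits of Conic Quadratic Approximations\\ in Robust Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marandi, Ben-Tal, den Hertog, and Melenberg reformulate a convex quadratic constraint with an uncertain matrix exactly, using the support function of the uncertainty set and one linear matrix inequality. We ask how well this constraint can be approximated without the matrix inequality. For box uncertainty of relative size $\rho\le1$, inflating the nominal matrix approximates the feasible set within a factor $\sqrt{1+\rho}$. We prove that this is optimal in the worst case: in dimension $n$, every linear or conic quadratic system that achieves a smaller constant factor has size $\exp(n^{\Omega(1)})$, whatever additional variables it uses. The same holds for ellipsoidal uncertainty, and for systems of matrix inequalities whose order is a small power of $n$. For polytopes with polynomially many facets, no constant factor can be achieved at polynomial size. We apply the results to a portfolio choice problem and a least-squares constraint.
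\end{abstract}

\section{Introduction}

Robust Optimization protects a constraint against every realization of its data in a given uncertainty set. The resulting robust counterpart (RC) may belong to a harder class than the nominal constraint. We study this phenomenon for
\begin{equation}\label{eq:RC}
y^TA(\zeta)y\le1,\qquad\forall\zeta\in\cZ,
\end{equation}
where $y\in\R^n$, the set $\cZ\subset\R^t$ is convex and compact, and $A(\zeta)=\bar A+\sum_{k=1}^t\zeta_kA_k$ is positive semi-definite on $\cZ$. We denote the solution set of \eqref{eq:RC} by $\cY$. A typical example is a bound on the variance of a portfolio whose covariance matrix is uncertain.

Marandi, Ben-Tal, den Hertog, and Melenberg \cite{MBHM} treat quadratic and conic quadratic constraints that are concave in the uncertain parameters. Constraint \eqref{eq:RC} belongs to both classes. By their Theorem 1 and Example 1, $y\in\cY$ if and only if there is a matrix $W$ with
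\begin{equation}\label{eq:SDP}
\tr(\bar AW)+\delta^*_{\cZ}\big([\tr(A_kW)]_{k=1,\dots,t}\big)\le1,\qquad
\begin{bmatrix}W&y\\y^T&1\end{bmatrix}\succeq0,
\end{equation}
where $\delta^*_\cZ$ is the support function. The first constraint is linear representable for a polytope and conic quadratic for an ellipsoid. Hence, only the linear matrix inequality (LMI) of order $n+1$ keeps \eqref{eq:SDP} out of reach of conic quadratic solvers and their mixed-integer versions.

It is not obvious that this LMI is needed. For a polytope $\cZ$, the set $\cY$ is defined by finitely many convex quadratic constraints, one for each vertex. If the matrices $\bar A,A_k$ are positive semi-definite and $\zeta\ge0$, then the LMI can be dropped altogether; see \cite{GI} and \cite[Example 1]{MBHM}. Moreover, a user may accept some conservatism in order to stay in the class of the nominal problem, which is the aim of the approximations in \cite{BS}. We therefore ask:
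\begin{quote}
\emph{How well can $\cY$ be approximated by a conic quadratic system of moderate size?}
\end{quote}
One approximation is always at hand. If $0\in\cZ$ and $A(\zeta)\preceq(1+\rho)\bar A$ on $\cZ$, then
\begin{equation}\label{eq:trivial}
(1+\rho)\,y^T\bar Ay\le1
\end{equation}
approximates $\cY$ within a factor $\sqrt{1+\rho}$. It uses the size of the uncertainty and ignores its structure. We show that, in the worst case, nothing better is possible.

We are not aware of earlier work on this question. The closest results concern other convex sets. The positive semi-definite cone has no exact representation by smaller LMIs \cite{Fawzi19,Averkov}, whereas smooth, positively curved semialgebraic bodies are conic quadratic representable \cite{Scheiderer}. These results are about existence, which is not at issue for a polytope $\cZ$. Exponential lower bounds on the size of approximations are known for certain spectrahedra \cite{BFPS} and for the positive semi-definite cone \cite{Fawzi21,SP}. They rest on the complexity of the nonnegative matrix $(A,y)\mapsto y^TAy$. When $A$ ranges over a polytope with $M$ facets, that matrix has nonnegative rank at most $M+1$ by linear programming duality, so it gives no obstruction here. The lower bounds of \cite{LRS,PP} for semi-definite formulations allow one large LMI, so they cannot hold for a set with the small formulation \eqref{eq:SDP}.

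The contribution of this paper is threefold. First, we determine the best possible factor for box and ellipsoidal uncertainty. For every $\rho\in(0,1]$ and $\vartheta<\sqrt{1+\rho}$, there are instances of relative size $\rho$ for which any approximation within a factor $\vartheta$ by $N$ LMIs of order $r$ satisfies
\[
r\log(nN)>n^{1/9}
\]
(Theorem \ref{th:box}). Conic quadratic systems correspond to $r=2$. For uncertainty sets that are symmetric around the nominal matrix, the threshold is thus exactly $\sqrt2$.

Second, we show that without symmetry there is no threshold. Every constant factor requires size $\exp(n^{\Omega(1)})$ for some polytope with polynomially many facets (Theorem \ref{th:polytope}).

Third, we develop the method behind these bounds. In our instances the uncertainty has little effect on a Gaussian vector, and a large effect on certain vectors with a bilinear structure. We construct a linear operator that sends the coordinates of the former to the coordinates of the latter, and that preserves nonnegativity up to an exponentially small error (Theorem \ref{th:operator}). Applied to the slacks of a small system, it shows that the system cannot separate the two kinds of vectors. Testing a factorization against a smoothed low-degree functional is an idea from \cite{LRS}; see also \cite{Fawzi21,PP}. What is new is the operator and the proof of its positivity. That proof uses two known devices: It\^o's formula for the negative part, as in maximum principles for stochastic partial differential equations \cite{Krylov}, and Gaussian integration by parts, as in normal approximation on Wiener chaos \cite{NP}.

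The paper is organized as follows. Section \ref{sec:prelim} contains notation and tools. Section \ref{sec:operator} constructs the operator, and Section \ref{sec:norms} derives from it a lower bound for approximations of norm balls. Section \ref{sec:main} proves the results on \eqref{eq:RC}, and Section \ref{sec:appl} gives two applications. Proofs of the auxiliary lemmas are in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

We denote by $S_r$ the set of symmetric $r\times r$ matrices. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. We write $u_-=\max\{-u,0\}$.

\begin{definition}
A set $\cS\subseteq\R^n$ has an $(N,r)$-representation if it is the projection onto $y$ of the solution set of a system in variables $(y,z)$ that consists of $N\ge1$ LMIs of order at most $r$ and any number of linear equations.
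\end{definition}

The number of additional variables $z$ is unrestricted, and the coefficients are arbitrary real numbers. A linear inequality is an LMI of order one. A conic quadratic constraint of dimension $k$ can be written with at most $k$ LMIs of order two \cite{BN}. Hence, a conic quadratic system of total dimension $N$ gives an $(N,2)$-representation.

\begin{definition}
Let $\vartheta\ge1$. A set $\cS$ is a $\vartheta$-approximation of $\cY$ if $\cS\subseteq\cY\subseteq\vartheta\cS$.
\end{definition}

By scaling, this covers outer as well as inner approximations. The next lemma combines the factorization theorem of \cite{Yannakakis,GPT} with the rescaling of \cite{BDP}.

\begin{lemma}\label{lem:factor}
Let $\cS\neq\emptyset$ have an $(N,r)$-representation, let $E\subseteq\cS$ be a Borel set, and let $\cA\subset\R^n$ be finite. Suppose that $b\in\R$ and $M>0$ are such that, for all $a\in\cA$, we have $b-a^Tx\ge0$ on $\cS$ and $b-a^Tx\le M$ on $E$. Then there are matrices $0\preceq\alpha_j(a)\preceq rI_r$ and Borel maps $\beta_j:\R^n\to S_r$ with $0\preceq\beta_j\preceq I_r$ such that
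\[
\one_E(x)\,(b-a^Tx)=M\sum_{j=0}^N\tr\big(\alpha_j(a)\beta_j(x)\big),\qquad\forall a\in\cA,\ x\in\R^n.
\]
\end{lemma}
\begin{proof}Appendix \ref{app:factor}.\end{proof}

We next recall some Gaussian analysis \cite{Janson,NP}. Let $X$ be a standard Gaussian vector in $\R^n$. For a function $u$ on $\R^n$, we write $\E u=\E u(X)$ and $\|u\|_{L_s}=(\E|u|^s)^{1/s}$. Let $\Pi_d$ be the orthogonal projection onto the span of the Hermite polynomials of total degree $d$. The Ornstein--Uhlenbeck semigroup is
\[
P_hu(x)=\E\,u\big(e^{-h}x+\sqrt{1-e^{-2h}}\,X\big)=\sum_{d\ge0}e^{-hd}\,\Pi_du(x).
\]
It preserves nonnegativity and contracts every $L_s$ norm. A polynomial $u$ of degree at most $D$ satisfies
\begin{equation}\label{eq:poly}
\|u\|_{L_s}\le(s-1)^{D/2}\|u\|_{L_2}\ \ (s\ge2),\qquad
\E\|\nabla u\|^2\le D\,\E u^2,\qquad
\E\|\nabla^2u\|_F^2\le D^2\,\E u^2.
\end{equation}
For a vector field $V$, let $\nabla^*V=x^TV-\operatorname{div}V$. Gaussian integration by parts reads $\E[\psi\,\nabla^*V]=\E[V^T\nabla\psi]$. We use it for polynomial $V$ and locally Lipschitz $\psi$ whose gradient has polynomial growth. For $J\in\R^{n\times n}$, define
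\[
\cL_Ju=\nabla^*(J\nabla u)=x^TJ\nabla u-\tr(J\nabla^2u).
\]
The operator $\cL_J$ commutes with every $\Pi_d$, since $\nabla$ lowers the Hermite degree by one and $\nabla^*$ raises it by one. It maps constants to zero and $a^Tx$ to $(Ja)^Tx$.

Finally, we need to approximate $P_\eta$ by polynomials in $L_4$. We do this with a conformal map, as in \cite{EI}.

\begin{lemma}\label{lem:trunc}
For every $\eta>0$ there are $c,C>0$ with the following property. For all $n$ and $D$ there is an operator $Q_D=\sum_{d\le D}m_d\Pi_d$, with real $m_d$ and $m_0=1$, such that
\[
\|P_\eta\beta-Q_D\beta\|_{L_s}\le Ce^{-cD}\|\beta\|_{L_s},\qquad\forall\beta\in L_s,\ s\in\{2,4\}.
\]
\end{lemma}
\begin{proof}Appendix \ref{app:trunc}.\end{proof}

\section{An almost positive operator}\label{sec:operator}

In this section, $J_k\in\R^{n\times n}$ are finitely many matrices, $R\in S_n$, and $\lambda\in(0,1]$. We abbreviate $\cL_k=\cL_{J_k}$.

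\medskip\noindent\textbf{Assumption:}
\begin{enumerate}[(A)]
\item $\sum_kJ_k^TJ_k\preceq R\preceq I_n$.
\item $\big|\sum_k\tr(J_kHJ_kH')\big|\le\lambda\|H\|_F\|H'\|_F$ for all $H,H'\in\R^{n\times n}$.
\item $\sum_k(e^TJ_kg)^2\le\lambda^2\|e\|^2\|g\|^2$ for all $e,g\in\R^n$.
\end{enumerate}

Let $w_k$ be standard Brownian motions, independent of each other and of $X$. We consider the linear It\^o equation
\begin{equation}\label{eq:SDE}
du_\tau=\sum_k\cL_ku_\tau\,dw_k(\tau)-\tfrac12\cL_Ru_\tau\,d\tau
\end{equation}
in the finite-dimensional space of polynomials of degree at most $D$. Its solution is $u_\tau=U_\tau u_0$, where the random linear operator $U_\tau$ has finite moments of all orders and commutes with $P_h$. The operator $U_\tau$ fixes constants and maps $a^Tx$ to $(\Phi_\tau a)^Tx$, where
\begin{equation}\label{eq:Phi}
d\Phi_\tau=\sum_kJ_k\Phi_\tau\,dw_k(\tau)-\tfrac12R\Phi_\tau\,d\tau,\qquad\Phi_0=I_n.
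\end{equation}

The noise in \eqref{eq:SDE} acts through second derivatives, so $U_\tau$ need not preserve nonnegativity. The following lemma shows that, after summing over $k$, all terms with second derivatives carry a factor $\lambda$.

\begin{lemma}\label{lem:IBP}
Let Assumptions (A)--(C) hold. Let $u$ be a polynomial, $g=\nabla u$, and $H=\nabla^2u$. Then:
\begin{enumerate}[(i)]
\item $\sum_k\E(\cL_ku)^2\le\E[g^TRg]+\lambda\,\E\|H\|_F^2$.
\item $\sum_k\E[u_-^2(\cL_ku)^2]\le\E[u_-^2\,g^TRg]+\lambda\,\E\big[\one_{u<0}\big(u^2\|H\|_F^2+6|u|\,\|g\|^2\|H\|_F+2\|g\|^4\big)\big]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V$ be a polynomial vector field with Jacobian $V'$, and let $\psi=1$ or $\psi=u_-^2$. We have $\partial_i\nabla^*V=V_i+\nabla^*(\partial_iV)$. Integration by parts therefore gives
\[
\E[\psi(\nabla^*V)^2]=\E[(V^T\nabla\psi)\nabla^*V]+\E[\psi\|V\|^2]+\sum_i\E[\psi V_i\,\nabla^*(\partial_iV)].
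\]
Integrating the first and the last term by parts once more, we obtain
\begin{equation}\label{eq:identity}
\E[\psi(\nabla^*V)^2]=\E\big[\psi\|V\|^2+\psi\tr(V'V')+2\nabla\psi^TV'V+V^T(\nabla^2\psi)V\big].
\end{equation}
We apply this to $V=J_kg$, for which $V'=J_kH$, and sum over $k$. For $\psi=1$, Assumptions (A) and (B) yield (i).

For $\psi=u_-^2$, we have $\nabla\psi=-2u_-g$ and, almost everywhere, $\nabla^2\psi=-2u_-H+2\,\one_{u<0}\,gg^T$. The summed integrand on the right of \eqref{eq:identity} is
\begin{align*}
&u_-^2\sum_k\|J_kg\|^2+u_-^2\sum_k\tr(J_kHJ_kH)-4u_-\sum_k\tr(J_kHJ_kgg^T)\\
&\qquad-2u_-\tr\Big(H\sum_kJ_kgg^TJ_k^T\Big)+2\,\one_{u<0}\sum_k(g^TJ_kg)^2.
\end{align*}
We bound the first term by (A), the next two by (B), and the last by (C) and $\lambda\le1$. The matrix $\sum_kJ_kgg^TJ_k^T$ is positive semi-definite, has trace at most $\|g\|^2$ by (A), and has spectral norm at most $\lambda^2\|g\|^2$ by (C). So its Frobenius norm is at most $\lambda\|g\|^2$, which bounds the fourth term and proves (ii).
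\end{proof}

An error of order $\lambda$ would give only polynomial lower bounds. However, the error in (ii) is supported where $u$ is negative. This allows us to bound it by the negative part of a slightly less smoothed function, and to iterate.

\begin{theorem}\label{th:operator}
For all $T,\eta>0$ there are $c,C,\lambda_0>0$ such that the following holds whenever Assumptions (A)--(C) hold with $\lambda\le\lambda_0$. Let $\hat Y=(\Phi_T)^TX$. There is a linear map $\cT$ from $L_2$ to the random variables determined by $(w,X)$ such that:
\begin{enumerate}[(I)]
\item $\cT1=1$ and $\cT(a^Tx)=\mu\,a^T\hat Y$ for all $a\in\R^n$, where $\mu\ge e^{-3\eta}$ is a constant.
\item $\E(\cT\beta)^2\le C\,\E\beta^2$ for all $\beta\in L_2$.
\item $\E(\cT\beta)_-\le C\exp(-c\lambda^{-1/4})$ whenever $0\le\beta\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
All constants in this proof depend only on $T$ and $\eta$. Let $D=\lfloor c_1\lambda^{-1/4}\rfloor$, where $c_1\in(0,1]$ is chosen below, so that $\lambda D^2\le1$. Let $\eps_D$ be the error bound in Lemma \ref{lem:trunc}. After choosing $c_1$, we take $\lambda_0$ so small that $D\ge3$ and $\eps_D\le e^{-\eta}-e^{-2\eta}$. We define
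\[
\cT\beta=(P_\eta U_TQ_D\beta)(X).
\]

(I) This holds with $\mu=e^{-\eta}m_1$, because $|m_1-e^{-\eta}|\le\eps_D$.

(II) Let $u_\tau=U_\tau Q_D\beta$ and $Z_\tau=\|u_\tau\|_{L_2}^2$, where the norm and the inner products below are taken in $x$ only. By It\^o's formula,
\[
dZ_\tau=\Big(\sum_k\|\cL_ku_\tau\|_{L_2}^2-\langle u_\tau,\cL_Ru_\tau\rangle\Big)d\tau+2\sum_k\langle u_\tau,\cL_ku_\tau\rangle\,dw_k.
\]
Since $\langle u,\cL_Ru\rangle=\E[\nabla u^TR\nabla u]$, Lemma \ref{lem:IBP}(i) and \eqref{eq:poly} bound the drift by $\lambda D^2Z_\tau\le Z_\tau$. Hence, $\E Z_T\le e^TZ_0\le4e^T\E\beta^2$.

(III) Let $0\le\beta\le1$. We proceed in three steps.

\emph{Step 1: a crude bound.} Lemma \ref{lem:IBP}(i) and \eqref{eq:poly} also give $\sum_k\|\cL_ku_\tau\|_{L_2}^2\le(D+1)Z_\tau$. Therefore,
\[
\tfrac{d}{d\tau}\E Z_\tau^2\le\big(2+4(D+1)\big)\E Z_\tau^2.
\]
We have $Z_0\le4$, and $\|u_\tau\|_{L_4}^4\le9^DZ_\tau^2$ by \eqref{eq:poly}. So there is a constant $C_1$, independent of $c_1$, such that
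\begin{equation}\label{eq:crude}
\E u_\tau^4\le e^{C_1D},\qquad0\le\tau\le T.
\end{equation}
Here and below, expectations are over both $w$ and $X$.

\emph{Step 2: one smoothing step.} Set $\ell=\lceil(C_1+1)D\rceil$, $h=\eta/\ell$, and
\[
\Psi_j=\sup_{0\le\tau\le T}\E(P_{jh}u_\tau)_-^4,\qquad j=0,\dots,\ell.
\]
Fix $j<\ell$, and write $v=P_{jh}u_\tau$, $u=P_hv$, $g=\nabla u$, and $H=\nabla^2u$. For a fixed point $x$, let $\tilde v=v(e^{-h}x+\sqrt{1-e^{-2h}}\,X')$, with $X'$ a new standard Gaussian vector. Differentiating the Gaussian kernel gives
\[
g(x)=\frac{\E_{X'}[\tilde vX']}{\sqrt{e^{2h}-1}},\qquad
H(x)=\frac{\E_{X'}[\tilde v(X'X'^T-I_n)]}{e^{2h}-1}.
\]
By \eqref{eq:poly}, the $L_D$ norm of $e^TX'$ is at most $\sqrt D\|e\|$, and that of $\tr(M(X'X'^T-I_n))$ is at most $\sqrt2D\|M\|_F$. Let $D'=D/(D-1)$ and $\Xi=(P_h|v|^{D'})^{1/D'}$. H\"older's inequality and $e^{2h}-1\ge2h$ give the pointwise bounds
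\begin{equation}\label{eq:pointwise}
|u|\le\Xi,\qquad\|g\|^2\le\frac Dh\,\Xi^2,\qquad\|H\|_F\le\frac Dh\,\Xi.
\end{equation}
Interpolation between $L_1$ and $L_2$ gives $\Xi\le(P_h|v|)^{1-2/D}(P_hv^2)^{1/D}$. Moreover, at every point where $u<0$,
\[
P_h|v|=u+2P_h(v_-)\le2P_h(v_-).
\]
By the inequalities of H\"older and Jensen and by \eqref{eq:crude}, it follows that
\begin{equation}\label{eq:Xi}
\E[\one_{u<0}\,\Xi^4]\le16\,(\E v_-^4)^{1-2/D}(\E v^4)^{2/D}\le16\,e^{2C_1}\Psi_j^{1-2/D}\le16\,e^{2C_1+2}(\Psi_j+e^{-D}).
\end{equation}
For the last inequality, distinguish the cases $\Psi_j\ge e^{-D}$ and $\Psi_j<e^{-D}$.

As a function of $\tau$, the polynomial $u$ solves \eqref{eq:SDE}, since $P_{(j+1)h}$ commutes with $U_\tau$. The functional $u\mapsto\|u_-\|_{L_4}^4$ is twice continuously differentiable, and its derivatives have polynomial growth. It\^o's formula and one integration by parts in the drift term give
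\[
\frac{d}{d\tau}\E u_-^4=6\sum_k\E[u_-^2(\cL_ku)^2]-6\,\E[u_-^2\,g^TRg]\le54\,\lambda\Big(\frac Dh\Big)^2\E[\one_{u<0}\,\Xi^4],
\]
where the inequality follows from Lemma \ref{lem:IBP}(ii) and \eqref{eq:pointwise}. At $\tau=0$, the function $u$ is within $\eps_D$ in $L_4$ of the nonnegative function $P_{(j+1)h+\eta}\beta$, so $\E u_-^4\le\eps_D^4$. Integrating over $\tau$ and using \eqref{eq:Xi}, we find
\begin{equation}\label{eq:recursion}
\Psi_{j+1}\le\eps_D^4+C_2\lambda D^4(\Psi_j+e^{-D}),
\end{equation}
with $C_2$ independent of $c_1$.

\emph{Step 3: iteration.} Choose $c_1$ such that $C_2c_1^4\le1/e$. Then \eqref{eq:recursion} and $\Psi_0\le e^{C_1D}$ imply
\[
\E(\cT\beta)_-^4\le\Psi_\ell\le e^{-\ell}\Psi_0+2(\eps_D^4+e^{-D})\le3e^{-D}+2\eps_D^4.
\]
The right-hand side is exponentially small in $D$, which proves (III).
\end{proof}

\section{A lower bound for approximations of norm balls}\label{sec:norms}

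We now choose the matrices $J_k$ and apply Theorem \ref{th:operator} to the factorization of Lemma \ref{lem:factor}. Fix $\eps\in(0,1)$ and integers $m\ge1$ and $L\ge600/\eps^2$. For a large integer $K$, let
\[
p\in\{K,K^2\},\qquad q=Lp,\qquad n=p+mq.
\]
We split $x\in\R^n$ into blocks $x_0\in\R^p$ and $x_1,\dots,x_m\in\R^q$. Given matrices $G^i_k\in\R^{q\times p}$ for $i\le m$ and $k\le K$, we write
\[
G^i=[G^i_1,\dots,G^i_K]\in\R^{q\times Kp},\qquad G^i(s)=\sum_{k=1}^Ks_kG^i_k\quad(s\in\R^K).
\]
Asymptotic notation refers to $K\to\infty$ with $\eps$, $m$, and $L$ fixed.

\begin{lemma}\label{lem:random}
For all large $K$ there are matrices $G^i_k$ such that, for every $i$:
\begin{enumerate}[(a)]
\item $(1-\eps)\sqrt q\le\|G^i(s)\xi\|\le(1+\eps)\sqrt q$ for all unit vectors $s\in\R^K$ and $\xi\in\R^p$.
\item $\|G^i\|\le\sigma:=\sqrt{Kp}+2\sqrt q$.
\item $\big|\sum_k\tr\big((G^i_k)^TH(G^i_k)^TH'\big)\big|\le O(p\sqrt{K\log K})\,\|H\|_F\|H'\|_F$ for all $H,H'\in\R^{q\times p}$.
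\item If $p=K^2$, then for all $Q\in\R^{K\times K}$ and $j\ne i$, with $\|Q\|_\circ:=2\|Q\|+L^{-1/2}\|Q\|_F$,
\[
\|G^i(Q\otimes I_p)\|\le2\sqrt q\,\|Q\|_\circ,\qquad\|G^i(Q\otimes I_p)(G^j)^T\|\le6q\,\|Q\|_\circ.
\]
\end{enumerate}
\end{lemma}
\begin{proof}Appendix \ref{app:random}.\end{proof}

We fix such matrices. Let $\xi\in\R^p$ and $\theta^1,\dots,\theta^m\in\R^K$ be independent and uniformly distributed unit vectors, and set
\[
Y=\big(\sqrt p\,\xi,\ G^1(\theta^1)\xi,\ \dots,\ G^m(\theta^m)\xi\big)\in\R^n.
\]
The next theorem states that a norm with a small representation cannot be much larger at $Y$ than at a Gaussian vector.

\begin{theorem}\label{th:norm}
Fix $C_0$ and $\vartheta$. For each $K$ in an infinite sequence, let $\nu$ be a norm on $\R^n$ with $\nu\le C_0\|\cdot\|$. Suppose that the unit ball of $\nu$ has a $\vartheta$-approximation with an $(N,r)$-representation, where $r\log(nN)=O(K^{1/9})$. Then
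\[
\E\,\nu(Y)\le\vartheta\,\E\,\nu(X)+o(\sqrt n).
\]
\end{theorem}
\begin{proof}
Fix $T,\eta>0$.

\emph{Step 1: the matrices.} Let the only nonzero block of $J_{ik}\in\R^{n\times n}$ be $(G^i_k)^T/\sigma$, in position $(0,i)$. Let $R$ be the orthogonal projection onto the blocks $1,\dots,m$. Lemma \ref{lem:random}(b) gives Assumption (A). Since
\[
\tr(J_{ik}HJ_{ik}H')=\sigma^{-2}\tr\big((G^i_k)^TH_{i0}(G^i_k)^TH'_{i0}\big),
\]
part (c) and the Cauchy--Schwarz inequality give (B) with $\lambda$ a constant multiple of $\sqrt{\log K/K}$. By part (a),
\[
\sum_{i,k}(e^TJ_{ik}g)^2=\sigma^{-2}\sum_i\max_{\|s\|=1}\big(g_i^TG^i(s)e_0\big)^2\le\frac{4L}K\|e\|^2\|g\|^2,
\]
so (C) holds for large $K$. Thus Theorem \ref{th:operator} applies, and $r\log(nN)=o(\lambda^{-1/4})$.

Equation \eqref{eq:Phi} is triangular. For $a\in\R^n$, we have $(\Phi_\tau a)_i=e^{-\tau/2}a_i$ for $i\ge1$, and
\[
(\Phi_Ta)_0=a_0+\sigma^{-1}\sum_iG^i(s^i)^Ta_i,\qquad s^i_k=\int_0^Te^{-\tau/2}\,dw_{ik}(\tau).
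\]
The $s^i_k$ are independent centered Gaussians with variance $1-e^{-T}$. Hence,
\[
\hat Y_0=X_0,\qquad\hat Y_i=\sigma^{-1}G^i(s^i)X_0+e^{-T/2}X_i.
\]
Take $\xi=X_0/\|X_0\|$ and $\theta^i=s^i/\|s^i\|$ in the definition of $Y$. In mean, $\|X_0\|/\sqrt p\to1$ and $\|s^i\|\,\|X_0\|/\sigma\to\sqrt{1-e^{-T}}$. With Lemma \ref{lem:random}(a), this gives
\begin{equation}\label{eq:close}
\E\|\hat Y-Y\|\le\big(3e^{-T/2}+o(1)\big)\sqrt n.
\end{equation}

\emph{Step 2: the factorization.} Let $b=\vartheta(\E\nu(X)+n^{1/4})=O(\sqrt n)$, and let $\cS$ be the given approximation multiplied by $b$. Then
\[
\{\nu\le b/\vartheta\}\subseteq\cS\subseteq\{\nu\le b\}.
\]
Put $E=\{x:\nu(x)\le b/\vartheta,\ \|x\|\le2\sqrt n\}$. By the Gaussian Poincar\'e inequality, $\nu(X)$ has variance at most $C_0^2$. Hence, $\mathbb P(X\notin E)=o(1)$.

Choose a finite subset $\cA$ of the dual unit ball of $\nu$ with $\max_{a\in\cA}a^Tx\ge(1-1/n)\nu(x)$ for all $x$. Every $a\in\cA$ has $\|a\|\le C_0$. So Lemma \ref{lem:factor} applies with $M=b+2C_0\sqrt n$, and
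\[
b-a^Tx=M\sum_{j=0}^N\tr\big(\alpha_j(a)\beta_j(x)\big)+b\,\one_{E^c}(x)-a^T\big(\one_{E^c}(x)\,x\big).
\]
We apply $\cT$ to this identity, entrywise for vectors and matrices. Since $\tr\alpha_j(a)\le r^2$, we obtain almost surely
\begin{equation}\label{eq:master}
\mu\max_{a\in\cA}a^T\hat Y\le b+Mr^2\sum_{j=0}^N\big(\lambda_{\min}(\cT\beta_j)\big)_-+b\,|\cT\one_{E^c}|+C_0\|\cT(\one_{E^c}x)\|.
\end{equation}

\emph{Step 3: the error terms.} We have $\E[\one_{E^c}\|x\|^2]\le\sqrt3\,n\,\mathbb P(X\notin E)^{1/2}=o(n)$. By Theorem \ref{th:operator}(II), the last two terms of \eqref{eq:master} therefore have mean $o(\sqrt n)$.

Let $\mathcal N$ be a $\kappa$-net of the unit sphere of $\R^r$ with at most $(3/\kappa)^r$ points, where $\kappa=(nN)^{-4}$. Then
\[
\big(\lambda_{\min}(\cT\beta_j)\big)_-\le\sum_{e\in\mathcal N}\big(\cT(e^T\beta_je)\big)_-+2\kappa\|\cT\beta_j\|_F.
\]
The functions $e^T\beta_je$ take values in $[0,1]$. By Theorem \ref{th:operator}(II) and (III), the mean of the right-hand side is
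\[
O\big((3/\kappa)^r\exp(-c\lambda^{-1/4})+\kappa\sqrt r\big).
\]
This still tends to zero after multiplication by $(N+1)r^2$, because $r\log(nN)=o(\lambda^{-1/4})$ and $r\le n$. Taking means in \eqref{eq:master} now gives
\[
e^{-3\eta}\,\E\nu(\hat Y)\le\vartheta\,\E\nu(X)+o(\sqrt n).
\]
By \eqref{eq:close}, the theorem follows, since $T$ can be arbitrarily large and $\eta$ arbitrarily small.
\end{proof}

\begin{remark}
The order $r$ matters through the size of the net $\mathcal N$. For an LMI of order $n+1$ the net is too large, as it must be in view of \eqref{eq:SDP}.
\end{remark}

\section{Approximations of robust quadratic constraints that are concave in the uncertain parameters}\label{sec:main}

In this section, we apply Theorem \ref{th:norm} to \eqref{eq:RC}. We write $f(y)=\max_{\zeta\in\cZ}y^TA(\zeta)y$, so that $\cY=\{f\le1\}$. In our instances $\bar A=I_n$ and $0\in\cZ$, so $\sqrt f$ is a norm.

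The instances are built in dimension $p+mq$. For any other large dimension, we take the largest $K$ that fits and extend the matrices $A_k$ by zeros. Setting the added variables to zero turns an approximation of the extended instance into one of the original instance, with the same $\vartheta$, $N$, and $r$. The two dimensions have ratio $1+o(1)$, so the proofs below cover all large $n$.

\subsection{Box and ellipsoidal uncertainty sets}

We start with the quality of the approximation \eqref{eq:trivial}.

\begin{proposition}\label{prop:upper}
If $0\in\cZ$ and $A(\zeta)\preceq(1+\rho)\bar A$ on $\cZ$, then \eqref{eq:trivial} defines a $\sqrt{1+\rho}$-approximation of $\cY$. If $\cZ=-\cZ$, then these conditions hold with $\rho=1$.
\end{proposition}
\begin{proof}
We have $y^T\bar Ay\le f(y)\le(1+\rho)y^T\bar Ay$. If $\cZ=-\cZ$, then $A(\zeta)=2\bar A-A(-\zeta)\preceq2\bar A$.
\end{proof}

The main theorem shows that this factor cannot be improved.

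\begin{theorem}\label{th:box}
Let $\rho\in(0,1]$ and $1\le\vartheta<\sqrt{1+\rho}$. Let $\cZ$ be either the box $[-1,1]^n$ or the Euclidean unit ball of $\R^n$. For every sufficiently large $n$ there are $A_1,\dots,A_n\in S_n$ such that, with $\bar A=I_n$:
\begin{enumerate}[(I)]
\item $(1-\rho)I_n\preceq A(\zeta)\preceq(1+\rho)I_n$ for all $\zeta\in\cZ$.
\item Every $\vartheta$-approximation of $\cY$ with an $(N,r)$-representation satisfies $r\log(nN)>n^{1/9}$.
\end{enumerate}
In particular, a conic quadratic $\vartheta$-approximation has total dimension at least $\exp(n^{1/9}/2)/n$.
\end{theorem}
\begin{proof}
Choose $\eps\in(0,1)$ such that
\begin{equation}\label{eq:eps}
\vartheta^2<(1+\rho)(1-\eps)^5.
\end{equation}
We use Section \ref{sec:norms} with $m=1$ and $p=K$, so $n=(1+L)K$, and we omit the index $i$. Let $\mathbb B$ be the Euclidean unit ball of $\R^K$. If $L$ is large enough, there is a matrix $F\in\R^{K\times n}$ with
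\begin{equation}\label{eq:zonotope}
(1-\eps)\mathbb B\subseteq F\cZ\subseteq\mathbb B.
\end{equation}
For the ball, take a coordinate projection. For the box, \eqref{eq:zonotope} means that $(1-\eps)\|s\|\le\|F^Ts\|_1\le\|s\|$ for all $s$. By \cite{FLM}, such a matrix exists as soon as $n/K$ exceeds a constant depending only on $\eps$. We define
\[
B(s)=\frac{G(s)}{(1+\eps)\sqrt q},\qquad
A(\zeta)=I_n+\rho\begin{bmatrix}0&B(F\zeta)^T\\B(F\zeta)&0\end{bmatrix}.
\]

(I) This follows from $\|B(s)\|\le\|s\|$, which holds by Lemma \ref{lem:random}(a).

(II) We have
\begin{equation}\label{eq:f}
f(y_0,y_1)=\|y_0\|^2+\|y_1\|^2+2\rho\max_{s\in F\cZ}y_1^TB(s)y_0.
\end{equation}
Let $\nu(x)=f(\sqrt Lx_0,x_1)^{1/2}$. Then $\nu\le\sqrt{2L}\,\|\cdot\|$, and the unit ball of $\nu$ is the image of $\cY$ under an invertible linear map.

Write $B(s)=\sum_ks_kB_k$. Each $B_k$ has $K$ columns and spectral norm at most one. Hence,
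\[
\E\max_{s\in\mathbb B}X_1^TB(s)X_0\le\Big(\sum_k\|B_k\|_F^2\Big)^{1/2}\le K,
\]
and so $\E\nu(X)^2\le2q+2\sqrt LK\le2q(1+\eps)$.

To estimate $\nu(Y)$, we take $y_0=\sqrt q\,\xi$, $y_1=G(\theta)\xi$, and $s=(1-\eps)\theta$ in \eqref{eq:f}. Lemma \ref{lem:random}(a) gives
\[
\nu(Y)^2\ge q+(1-\eps)^2q+2\rho\,\frac{(1-\eps)^3}{1+\eps}\,q\ge2q(1+\rho)(1-\eps)^4.
\]
If (II) failed for infinitely many $n$, then Theorem \ref{th:norm} would give $\vartheta^2(1+\eps)\ge(1+\rho)(1-\eps)^4$. This contradicts \eqref{eq:eps}.
\end{proof}

\subsection{Polyhedral uncertainty sets}

By Proposition \ref{prop:upper}, a lower bound beyond $\sqrt2$ requires an asymmetric uncertainty set. We use a polyhedral relaxation of a set of rank-one matrices. A matrix $\zeta\in S_{mK}$ is split into $K\times K$ blocks $\zeta^{ij}$. The eigenvalue estimate in the next lemma is a known property of matrices whose small principal submatrices are positive semi-definite \cite{BDSS}.

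\begin{lemma}\label{lem:polytope}
Fix $m\ge2$. For all large $K$ there is a polytope $\cZ\subset S_{mK}$, defined by $K^{O(m^2)}$ inequalities, such that:
\begin{enumerate}[(i)]
\item $\theta\theta^T\in\cZ$ for every $\theta=(\theta^1,\dots,\theta^m)$ with $\|\theta^i\|\le1$ for all $i$.
\item For every $\zeta\in\cZ$, the matrix $\bar\zeta=\zeta+I/K$ satisfies $\bar\zeta\succeq-I/m$ and $\|\bar\zeta^{ij}\|_F\le2$ for all $i,j$.
\end{enumerate}
\end{lemma}
\begin{proof}Appendix \ref{app:polytope}.\end{proof}

\begin{theorem}\label{th:polytope}
For every $\vartheta\ge1$ there is a constant $C$ such that the following holds for all sufficiently large $n$. There are a polytope $\cZ$ with at most $n^C$ facets and an affine map $A(\cdot)$ with values in $S_n$ such that:
\begin{enumerate}[(I)]
\item $A(\zeta)\succ0$ for all $\zeta\in\cZ$, so that \eqref{eq:SDP} is an exact formulation of $\cY$ of polynomial size.
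\item Every $\vartheta$-approximation of $\cY$ with an $(N,r)$-representation satisfies $r\log(nN)>n^{1/18}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use Section \ref{sec:norms} with $m>900\vartheta^2$, $\eps=1/10$, $L=m^4$, and $p=K^2$. Let $\cZ$ be the polytope of Lemma \ref{lem:polytope}. For $\zeta\in S_{mK}$, let $\Delta(\zeta)\in S_n$ have the blocks
\begin{equation}\label{eq:blocks}
\Delta(\zeta)_{ij}=\frac1q\,G^i(\zeta^{ij}\otimes I_p)(G^j)^T=\frac1q\sum_{k,l}\zeta^{ij}_{kl}\,G^i_k(G^j_l)^T
\end{equation}
for $1\le i\ne j\le m$, and let all its other blocks be zero. We set $A(\zeta)=I_n+\Delta(\zeta)/150$.

(I) Let $\zeta\in\cZ$. Then $\Delta(\zeta)=\Delta(\bar\zeta)$ and $\|\bar\zeta\|_F\le2m$. Write $\bar\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is the spectral part of $\bar\zeta$ with eigenvalues greater than $1/m$.

By Lemma \ref{lem:polytope}(ii), $\|\zeta_2\|\le1/m$ and $\|\zeta_2\|_F\le2m$. Hence, $\|\zeta_2^{ij}\|_\circ\le4/m$. By Lemma \ref{lem:random}(d), each block of $\Delta(\zeta_2)$ has norm at most $24/m$, and so $\|\Delta(\zeta_2)\|\le24$.

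The matrix $\zeta_1$ is positive semi-definite, with $\tr\zeta_1\le m\|\bar\zeta\|_F^2\le4m^3$ and $\|\zeta_1^{ii}\|\le2+1/m\le3$. If we add to $\Delta(\zeta_1)$ the diagonal blocks given by \eqref{eq:blocks} for $i=j$, we obtain a positive semi-definite matrix. The matrix $Q=(\zeta_1^{ii})^{1/2}$ has $\|Q\|_\circ\le2\sqrt3+2<5.5$. By Lemma \ref{lem:random}(d), the $i$th added block has norm $\|G^i(Q\otimes I_p)\|^2/q\le121$. Therefore, $\Delta(\zeta)\succeq-145I_n$, which proves (I).

(II) Let $\nu=\sqrt f$. For $\zeta\in\cZ$ and $i\neq j$, we have $\|\zeta^{ij}\|_F\le2$ and $\|\zeta^{ij}\|_\circ\le6$. Thus $\|\Delta(\zeta)\|\le36m$, and $\nu$ is bounded by a constant multiple of $\|\cdot\|$.

By Lemma \ref{lem:random}(a), $\|G^i_k(G^j_l)^T\|_F\le2q\sqrt p$. The Cauchy--Schwarz inequality gives
\[
\E f(X)\le n+\frac2{150q}\sum_{i\ne j}\Big(\sum_{k,l}\|G^i_k(G^j_l)^T\|_F^2\Big)^{1/2}\le n+\frac{4m^2p}{150}\le(m+1)q.
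\]
To estimate $f(Y)$, we take $\zeta=\theta\theta^T$. The matrices $M_i=G^i(\theta^i)^TG^i(\theta^i)/q$ satisfy $\|M_i-I_p\|\le0.21$, so $(M_i\xi)^T(M_j\xi)\ge1/2$. Hence,
\[
f(Y)\ge\frac q{150}\sum_{i\ne j}(M_i\xi)^T(M_j\xi)\ge\frac{m(m-1)q}{300}.
\]
Since $n=O(K^2)$, we have $n^{1/18}=O(K^{1/9})$. If (II) failed for infinitely many $n$, then Theorem \ref{th:norm} would give
\[
\vartheta^2\ge\frac{m(m-1)}{300(m+1)}\ge\frac m{900},
\]
contrary to the choice of $m$.
\end{proof}

\begin{remark}
The factor in Theorem \ref{th:box} is sharp, but we do not claim that the exponents $1/9$ and $1/18$ are. For every fixed $\vartheta>1$, a net of supporting hyperplanes gives a $\vartheta$-approximation with $\exp(O(n))$ linear inequalities. Both theorems are worst-case statements, and their instances are obtained by the probabilistic method. They concern formulations of the constraint, and do not exclude cutting-plane methods that adapt to one given objective.
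\end{remark}

\section{Applications}\label{sec:appl}

In this section, we state what Theorem \ref{th:box} means for two problem classes considered in \cite{MBHM}.

\subsection{Portfolio choice problem}

Let $y$ be the vector of long and short positions in $n$ risky assets, $\pi$ the vector of expected excess returns, and $A(\zeta)$ the uncertain covariance matrix. Maximizing the return under a robust variance limit is the problem $\max_{y\in\cY}\pi^Ty$. Suppose that the risk constraint is replaced, independently of $\pi$, by a safe conic quadratic system.

\begin{proposition}
Let $\rho\in(0,1]$ and $1\le\vartheta<\sqrt{1+\rho}$. For all large $n$ there is an instance with box uncertainty satisfying Theorem \ref{th:box}(I) with the following property. For every nonempty $\cS\subseteq\cY$ that has an $(N,r)$-representation with $r\log(nN)\le n^{1/9}$, there is a vector $\pi$ such that
\[
\sup_{y\in\cS}\pi^Ty<\frac1\vartheta\max_{y\in\cY}\pi^Ty.
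\]
\end{proposition}
\begin{proof}
Take the instance of Theorem \ref{th:box} for some $\vartheta'\in(\vartheta,\sqrt{1+\rho})$. If no such $\pi$ exists, then $\cY/\vartheta$ lies in the closure of the convex set $\cS$. So $\cY/\vartheta'$ lies in the interior of that closure, and hence in $\cS$. This contradicts Theorem \ref{th:box}.
\end{proof}

For $\rho=1$, the loss approaches $1-1/\sqrt2\approx29\%$ of the optimal excess return, whereas \eqref{eq:SDP} loses nothing.

\subsection{Least-squares constraints with uncertainties}

Consider the constraint $\|(\bar A+\Delta)y\|^2\le1$ for all $\Delta$ in an uncertainty set. It is convex in $\Delta$. If $\|\Delta\|\le\Omega$ on that set, then the inner approximation of \cite[Theorem 2]{MBHM} is a semi-definite representation of
\begin{equation}\label{eq:inner}
\|\bar Ay\|^2+2\max_\Delta\,y^T\bar A^T\Delta y+\Omega^2\|y\|^2\le1.
\end{equation}
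The next proposition shows that the LMI in this approximation cannot be avoided either.

\begin{proposition}
Let $\vartheta'>1$ and $1\le\vartheta<\sqrt2$. For infinitely many $n$ there is a least-squares constraint, with $\Delta$ depending linearly on $\zeta\in[-1,1]^n$, such that \eqref{eq:inner} is a $\vartheta'$-approximation of its RC, while every $\vartheta$-approximation with an $(N,r)$-representation satisfies $r\log(nN)>n^{1/9}$.
\end{proposition}
\begin{proof}
Take $B$, $F$, and $f$ from the proof of Theorem \ref{th:box}, with $\rho=1$ and a small $\eps$. Let
\[
\bar Ay=(y_1/\eps,\ \eps y_0),\qquad\Delta y=(B(F\zeta)y_0,\ 0),\qquad\Omega=1,
\]
and put $z=y_1/\eps$. The left-hand side of \eqref{eq:inner} equals $f(y_0,z)+\eps^2(\|y_0\|^2+\|z\|^2)$, which is at most $(1+\eps^2)f(y_0,z)$. It is an upper bound on $\max_\Delta\|(\bar A+\Delta)y\|^2$.

For a lower bound, let the unit vector $\theta$ maximize $z^TB(\theta)y_0$, and choose $\zeta$ with $F\zeta=(1-\eps)\theta$. Lemma \ref{lem:random}(a) gives
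\[
\max_\Delta\|(\bar A+\Delta)y\|^2\ge(1-\eps)^6f(y_0,z).
\]
Thus the RC, the set \eqref{eq:inner}, and the set $\{f(y_0,z)\le1\}$ agree up to factors $1+O(\eps)$. The proof of Theorem \ref{th:box} gives the size bound for the last set for every factor below $\sqrt{2(1-\eps)^5}$. Both claims follow for small $\eps$.
\end{proof}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:factor}}\label{app:factor}

Let $M_j(x,z)\succeq0$, $j=1,\dots,N$, be the LMIs of the representation. We restrict the variables to the affine hull of the solution set. The kernel of $M_j$ at a relative interior point is contained in its kernel at every solution. So we may compress each $M_j$ to its range at that point, and the system becomes strictly feasible. Put $M_0=1$. By conic duality, for each $a\in\cA$ there are $\tilde\alpha_j(a)\succeq0$ such that
\[
b-a^Tx=\sum_{j=0}^N\tr\big(\tilde\alpha_j(a)M_j(x,z)\big)
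\]
for all solutions $(x,z)$. The solution set is semialgebraic, so it admits a semialgebraic selection $z(x)$, $x\in\cS$. We write $M_j(x)=M_j(x,z(x))$.

Let $\mathcal K_j$ be the convex hull of the vectors $\tilde\alpha_j(a)^{1/2}e$ with $a\in\cA$ and $\|e\|\le1$. For such a vector $v$ and $x\in E$, we have
\[
v^TM_j(x)v\le\tr\big(\tilde\alpha_j(a)M_j(x)\big)\le M.
\]
By convexity, $v^TM_j(x)v\le M$ for all $v\in\mathcal K_j$. By John's theorem, there is a matrix $F_j$ with linearly independent columns such that $F_j\mathbb B\subseteq\mathcal K_j\subseteq\sqrt rF_j\mathbb B$, where $\mathbb B$ is the unit ball of the appropriate dimension. With $F_j^+$ the pseudo-inverse, set
\[
\alpha_j(a)=F_j^+\tilde\alpha_j(a)(F_j^+)^T,\qquad
\beta_j(x)=F_j^TM_j(x)F_j/M\quad(x\in E),
\]
and $\beta_j=0$ outside $E$. The two inclusions give $\beta_j\preceq I$ and $\alpha_j(a)\preceq rI$. The range of $\tilde\alpha_j(a)$ lies in that of $F_j$, so the required identity holds. Finally, we pad all matrices with zeros to order $r$. \qed

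\subsection{Proof of Lemma \ref{lem:trunc}}\label{app:trunc}

For complex $|\omega|\le1$, the operator $T_\omega=\sum_d\omega^d\Pi_d$ is a contraction on $L_2$. By Weissler's theorem \cite{Weissler}, it is a contraction on $L_4$ whenever $|1-\omega^2|\le2(1-|\omega|^2)$. The one-dimensional statement extends to every $n$ by Fubini's theorem. The condition holds on the lens
\[
\Lambda=\Big\{\omega:\ |\omega|^2+\tfrac2{\sqrt3}|\operatorname{Im}\omega|<1\Big\},
\]
which is convex and contains $(-1,1)$. Let $\chi$ be the conformal map from the unit disc onto $\Lambda$ with $\chi(0)=0$ and $\chi'(0)>0$. By symmetry, $\chi$ has real Taylor coefficients, and $t_0=\chi^{-1}(e^{-\eta})\in(0,1)$.

Expand $T_{\chi(t)}\beta=\sum_{j\ge0}t^jF_j\beta$. Since $\chi(0)=0$, the operator $F_j$ is a real linear combination of $\Pi_0,\dots,\Pi_j$. Cauchy's formula gives $\|F_j\beta\|_{L_s}\le\|\beta\|_{L_s}$ for $s\in\{2,4\}$. The operator $Q_D=\sum_{j\le D}t_0^jF_j$ fixes constants and differs from $P_\eta=T_{\chi(t_0)}$ by at most $t_0^{D+1}/(1-t_0)$ in both operator norms. \qed

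\subsection{Proof of Lemma \ref{lem:random}}\label{app:random}

Let all entries of the $G^i_k$ be independent standard Gaussians. We show that (a), (b), and (d) hold with probability $1-o(1)$, and (c) with probability at least $1/2$. We use the following consequence of Gordon's inequality \cite{Gordon} and Gaussian concentration. If $G$ is a standard Gaussian matrix with $q$ rows and $M$ is fixed, then
\begin{equation}\label{eq:gordon}
\mathbb P\big(\|GM\|>(\sqrt q+t)\|M\|+\|M\|_F\big)\le e^{-t^2/2},\qquad t\ge0.
\end{equation}

(a) The function $\|G^i(s)\xi\|^2/q-\|s\|^2\|\xi\|^2$ is a quadratic form in each of $s$ and $\xi$. So its largest absolute value on unit vectors is at most four times its largest absolute value on a product of $1/4$-nets. That product has at most $9^{K+p}\le81^p$ points. For fixed unit vectors, $\|G^i(s)\xi\|^2$ is $\chi^2_q$-distributed, and it differs from $q$ by more than $\eps q/4$ with probability at most $2e^{-q\eps^2/128}$. Since $q\eps^2\ge600p$, a union bound proves (a).

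(b) This is \eqref{eq:gordon} with $M=I_{Kp}$ and $t=\sqrt q$.

(c) Fix $i$ and omit it. The bilinear form in (c) is that of $\sum_k\mathcal M_k$, where $\mathcal M_kH=G_kH^TG_k$ is a self-adjoint operator on $\R^{q\times p}$. We have $\E\mathcal M_k=\mathrm{Id}$ and $\|\mathcal M_k\|\le\|G_k\|^2$. The operator $\mathcal M_k^2:H\mapsto G_kG_k^THG_k^TG_k$ has trace $\|G_k\|_F^4$. Its mean commutes with left and right multiplication by orthogonal matrices, and is therefore $(pq+2)\,\mathrm{Id}$.

By \cite{Tropp}, independent centered symmetric random matrices $Z_k$ of order $d\ge2$ satisfy
\[
\E\Big\|\sum_kZ_k\Big\|\le C\sqrt{\log d}\,\Big\|\sum_k\E Z_k^2\Big\|^{1/2}+C\log d\,\Big(\E\max_k\|Z_k\|^2\Big)^{1/2},
\]
with an absolute constant $C$. We take $Z_k=\mathcal M_k-\mathrm{Id}$. By \eqref{eq:gordon} and $K\le q$, we have $\E\max_k\|G_k\|^4=O(q^2)$. Hence,
\[
\E\Big\|\sum_k\mathcal M_k\Big\|=O\big(K+\sqrt{Kpq\log K}+q\log K\big)=O\big(p\sqrt{K\log K}\big).
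\]
Markov's inequality gives (c) for all $i\le m$ with probability at least $1/2$.

(d) Fix $Q$. By \eqref{eq:gordon}, $\|G^i(Q\otimes I_p)\|\le\sqrt q\,\|Q\|_\circ$, except with probability $e^{-q/2}$. The same bound holds for $M=(Q\otimes I_p)(G^j)^T$. This matrix is independent of $G^i$ and has rank at most $q$, so $\|M\|_F\le\sqrt q\|M\|$. A second use of \eqref{eq:gordon} gives $\|G^iM\|\le3q\|Q\|_\circ$, except with total probability $2e^{-q/2}$.

The unit sphere of $\|\cdot\|_\circ$ has a $1/2$-net with at most $5^{K^2}\le e^{q/4}$ points. With probability $1-o(1)$, both bounds hold on this net for all $i\ne j$. The matrices depend linearly on $Q$, so the bounds extend to all $Q$ at the cost of a factor two. \qed

\subsection{Proof of Lemma \ref{lem:polytope}}\label{app:polytope}

Let $d=2m^2+1$. Let $\mathcal V$ be the set of vectors in $[-1,1]^{mK}$ that have at most $d$ nonzero entries, all of them multiples of $K^{-2}$. Then $|\mathcal V|=K^{O(m^2)}$. We define
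\[
\cZ=\big\{\zeta\in S_{mK}:\ \tr\zeta^{ii}\le1\ (i=1,\dots,m),\quad v^T\zeta v\ge0\ (v\in\mathcal V)\big\}.
\]
Property (i) is clear. The set $\mathcal V$ contains the vectors $e_k$ and $e_k\pm e_l$ for $k\neq l$. So every $\zeta\in\cZ$ has a nonnegative diagonal and all its entries in $[-1,1]$. In particular, $\cZ$ is a polytope.

Let $\zeta\in\cZ$. A unit vector $v$ with at most $d$ nonzero entries is within $\sqrt d/K^2$ of a vector in $\mathcal V$ whose support lies in that of $v$. Hence, $v^T\zeta v\ge-3d^{3/2}/K^2\ge-1/K$ for large $K$. So all principal submatrices of $\bar\zeta$ of order at most $d$ are positive semi-definite. Moreover, $\tr\bar\zeta^{ii}\le2$. The minors of order two now give $\|\bar\zeta^{ij}\|_F^2\le\tr\bar\zeta^{ii}\,\tr\bar\zeta^{jj}\le4$.

Finally, let $v$ be any unit vector. Draw $d$ indices $k_1,\dots,k_d$ independently with probabilities $\pi_k=\bar\zeta_{kk}/\tr\bar\zeta>0$, and put $\tilde v=\frac1d\sum_{l=1}^dv_{k_l}e_{k_l}/\pi_{k_l}$. This vector has at most $d$ nonzero entries, so
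\[
0\le\E\,\tilde v^T\bar\zeta\tilde v=\Big(1-\frac1d\Big)v^T\bar\zeta v+\frac{\tr\bar\zeta}d.
\]
Therefore, $v^T\bar\zeta v\ge-2m/(d-1)=-1/m$. \qed

\end{document}
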